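\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{Ass}{Assumption}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newtheorem{Def}{Definition}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Br}{\mathcal{B}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\Jm}{\mathcal{J}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{Linear Constant-Parameter Distributed Algorithms with $c$ Messages Accelerate at $2c$ Scales of Network Connectivity, and No More}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimal parameters of distributed algorithms are designed for one value of the spectral gap $\kappa$, which agents rarely know. We determine what a single design can achieve for all $\kappa$ at once. We consider linear time-invariant algorithms that minimize the unweighted sum of squares on fixed undirected graphs, with identical agents, arbitrary finite memory and $c$ messages per iteration. Up to a factor polynomial in $c$, the best possible speeds are the polygons inscribed in the curve $\sqrt{\kappa}$ with $2c$ free vertices, continued by a logarithm. An explicit ladder algorithm attains each of them. If only $\kappa\ge\delta$ is known, the largest fraction of the accelerated speed that can be guaranteed is $(\delta\ln^2(1/\delta))^{1/(8c)}$, up to the same factor. Without the logarithm, the construction extends to smooth strongly convex objectives.
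\end{abstract}

\begin{keyword}
Distributed Optimization, Optimal Parameter Design, Unknown Spectral Gap, Fundamental Limits, Ladder Network
\end{keyword}

\end{frontmatter}

\section{Introduction}

The speed of a distributed optimization algorithm depends on how well its parameters fit the network, whose connectivity is measured by the normalized spectral gap $\kappa$ of the Laplacian. For $\mu$-strongly convex and $L$-smooth objectives, \cite{nedic} proved linear convergence of the gradient tracking algorithm DIGing. \cite{scaman} showed that the optimal number of communication rounds per digit of accuracy has order $\sqrt{L/(\mu\kappa)}$, and \cite{kovalev} attained this order with primal gradients. These accelerated methods take $\kappa$ as an input. The method of \cite{nids} has network-independent step sizes, but its bound $L/\mu+1/\kappa$ is not accelerated.

Control theory has made parameter design precise for algorithms with constant coefficients. \cite{svl} and \cite{zhang} give general frameworks for analysis and synthesis. \cite{yi} prove that, among consensus protocols with local node memory, one tap of memory gives the best worst-case rate, namely $(1-\sqrt\kappa)/(1+\sqrt\kappa)$. \cite{tiana} compute the optimal parameters of DIGing for the unweighted sum of squares, and \cite{tianb} treat general objectives. The optimal rate in \cite{tiana} is only $1-O(\kappa)$, and its authors conclude that a different iteration structure is needed.

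Each of these designs optimizes one number, the rate on the worst graph in an uncertain set. Better graphs may gain nothing. The optimal DIGing has a pole at the worst-case rate on every graph of the set, and the optimal one-tap protocol has poles of worst-case modulus on every such graph. A cautious estimate of $\kappa$ is thus as costly as a poor network. This leads to a broader design problem: which structure and which parameters are best when one algorithm has to serve networks of very different connectivity?

Some loss is unavoidable. In centralized optimization, \cite{arjevani} show that methods with prescribed coefficients cannot keep the accelerated complexity for all condition numbers unless they are given the strong convexity constant. Known remedies give up constant coefficients, as in the adaptive restarts of \cite{restart} and the Jacobi gossip of \cite{berthier}. Several constant damping scales are combined by \cite{aggmo} for momentum methods and by \cite{ceriotti} for sampling. To our knowledge, the achievable trade-off has not been determined, even for one message per iteration.

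In this paper, we solve this problem for the unweighted sum of squares, up to a factor polynomial in the number $c$ of messages per iteration. We allow every linear time-invariant algorithm with identical agents and finite memory. The graph is fixed and undirected, and an upper bound on its Laplacian spectrum is known. Write $1-\theta(\kappa)$ for the worst-case rate on graphs of gap at least $\kappa\le1/2$. Up to the stated factor, the function $\theta$ lies below a polygon inscribed in the curve $\sqrt\kappa$, with $2c$ vertices besides the origin and a logarithmic tail (Theorem \ref{th:converse}). Conversely, every such curve is attained by an explicit algorithm whose parameters are the vertices (Theorem \ref{th:tail}).

So $c$ messages give acceleration at $2c$ scales of connectivity, and no amount of memory gives one more. If only $\kappa\ge\delta$ is known, the best guaranteed value of $\theta(\kappa)/\sqrt\kappa$ has order $(\delta\ln^2(1/\delta))^{1/(8c)}$ for each fixed $c$ (Theorem \ref{th:design}). With the two messages that DIGing sends, the exponent is $1/16$. DIGing itself cannot do better than $1/2$, nor the heavy-ball protocol better than $1/4$. Without the logarithmic tail, the same algorithm solves general smooth strongly convex problems with one gradient per iteration (Theorem \ref{th:general}). We do not claim that its dependence on $L/\mu$ is optimal.

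The negative result rests on two facts about closed-loop poles. However large the memory is, at most $2c$ poles are close to $1$, and the sum of an isolated group of them is analytic in the graph frequency. The algorithm is a discretized inductor--capacitor ladder whose losses increase from stage to stage.

\section{Preliminary}

\subsection{Problem Formulation and Notations}

The main problem is the unweighted sum of squares
\begin{equation}\label{eq:sos}
\min_{x\in\mathbb R^d}\ \frac12\sum_{i=1}^N|x-r_i|^2,
\end{equation}
where agent $i$ holds $r_i$. We also consider
\begin{equation}\label{eq:gen}
\min_{x\in\mathbb R^d}\ \sum_{i=1}^N f_i(x),
\end{equation}
where each $f_i$ is $\mu$-strongly convex and $L$-smooth. The minimizer is $x^*$. Variables without an agent index are stacked over the agents, and $|\cdot|$ is the Euclidean norm. For a sequence $a=a(k)$ we write
$$a^+=a(k+1),\quad \Delta a=a^+-a,\quad \bar a=\tfrac12(a+a^+).$$
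The letter $K$ denotes positive absolute constants that may change between occurrences. We write $a\lesssim b$ if $a\le(2c)^Kb$, and $a\asymp b$ if also $b\lesssim a$. A constant is \emph{tame} if it is at most $(2c)^K$.

\subsection{Spectral Graph Theory}

For edge weights $a_{ij}=a_{ji}\ge0$, the Laplacian is $(\Lap x)_i=\sum_j a_{ij}(x_i-x_j)$. Its eigenvalues are $0=\lambda_1\le\dots\le\lambda_N$.

\begin{Ass}\label{ass}
The graph is fixed, undirected and connected, and the weights are scaled so that $\lambda_N\le1$.
\end{Ass}

The scaling holds whenever all weighted degrees are at most $1/2$. Let $\{\mathcal G\}_{[\kappa,1]}$ be the set of such graphs with $\lambda_2\ge\kappa$. Every $\lambda\in[\kappa,1]$ is an eigenvalue of a graph in this set. Indeed, the triangle with $a_{13}=a_{23}=\lambda/3$ and $a_{12}=(1-\lambda/3)/2$ has spectrum $\{0,\lambda,1\}$.

\subsection{A Lemma from Complex Analysis}

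Besides textbook results, we use Landau's lemma.

\begin{Lem}[\cite{titchmarsh}, Section 3.9]\label{lem:landau}
Let $\Phi$ be holomorphic with $|\Phi(s)/\Phi(s_0)|<e^M$ on $|s-s_0|\le\rho$, where $M>1$. Let $s_i$ be its zeros in $|s-s_0|\le\rho/2$. Then
$$\Big|\frac{\Phi'(s)}{\Phi(s)}-\sum_i\frac1{s-s_i}\Big|\le\frac{KM}{\rho}\quad\text{for }|s-s_0|\le\frac\rho4 .$$
\end{Lem}

Zeros are always counted with multiplicity.

\section{Algorithms with $c$ messages per iteration}

\subsection{The Algorithm Class and Its Speed}

Algorithms act on each coordinate separately, so we take $d=1$ in the next definition.

\begin{Def}\label{def:alg}
A \emph{$c$-message algorithm} for \eqref{eq:sos} is an iteration
\begin{align*}
\xi_i(k+1)&=A\xi_i(k)+B\chi_i(k),\qquad x_i(k)=C_0\xi_i(k),\\
\chi_i(k)&=\sum_j\Lap_{ij}\big(C\xi_j(k)+D\chi_j(k)\big)\in\mathbb R^c,
\end{align*}
with $\xi_i(0)=B_0r_i+B_0'x_i^0$ and $x_i^0$ arbitrary. The state $\xi_i$ has any finite dimension. The matrices are real and do not depend on the agent, the time or the graph, and $D$ is strictly lower triangular.
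\end{Def}

The state can store $r_i$, so gradient evaluations are absorbed in the matrices. The matrix $D$ allows the messages to be sent one after another within an iteration. The class contains DIGing and AugDGM ($c=2$), EXTRA, NIDS and the memory protocols of \cite{yi} ($c=1$), and polynomial graph filters of degree $c$.

\begin{Def}
The \emph{worst-case rate} $\gamma(\kappa)$ is the infimum of all $\rho>0$ such that $\rho^{-k}|x_i(k)-x^*|\to0$ for all agents, data, values $x_i^0$ and graphs in $\{\mathcal G\}_{[\kappa,1]}$. The \emph{speed} is $\theta(\kappa)=1-\gamma(\kappa)$.
\end{Def}

This is the rate used by \cite{tiana}. Our object is the whole nondecreasing function $\theta$ of one algorithm.

Put $n=2c$. A \emph{design} is a vector $\omega$ with $0<\omega_1\le\dots\le\omega_n\le1$, and we set $\omega_0=0$. Its \emph{profile} is
$$
\Theta_\omega(\kappa)=\begin{cases}
\dfrac{\kappa+\omega_j\omega_{j+1}}{\omega_j+\omega_{j+1}},&\omega_j\le\sqrt\kappa\le\omega_{j+1},\ j<n,\\[3mm]
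\omega_n\Big(1+\ln\dfrac{\sqrt\kappa}{\omega_n}\Big),&\sqrt\kappa\ge\omega_n .
\end{cases}
$$
This is the polygon through the points $(\omega_j^2,\omega_j)$, followed by a logarithm. It is increasing and at most $\sqrt\kappa$. On the $j$th side,
\begin{equation}\label{eq:side}
\tfrac12\big(\omega_j+\kappa/\omega_{j+1}\big)\le\Theta_\omega(\kappa)\le\omega_j+\kappa/\omega_{j+1}.
\end{equation}
Hence, with $m_J(\kappa)=\min\{\omega_J,\kappa/\omega_J\}$,
\begin{equation}\label{eq:mJ}
\max_{1\le J\le n}m_J(\kappa)\ge\tfrac12\min\{\Theta_\omega(\kappa),\omega_n\}.
\end{equation}

\subsection{The Ladder Algorithm}

We state the algorithm for problem \eqref{eq:gen}. Let $Q=L/\mu$, $\tau=Q^{-1/2}$ and $\varepsilon=\varepsilon_0c^{-3/2}$. Here $\varepsilon_0\le1/32$ is an absolute constant, fixed in the proof of Lemma \ref{lem:cross}. Set
\begin{gather*}
b_1=\varepsilon,\quad b_2=\varepsilon\sqrt{2\tau},\quad b_j=\varepsilon\sqrt{j+8}\ \ (3\le j\le n),\\
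b_0=b_{n+1}=0,\quad\pi_0=\pi_1=\tau,\quad\pi_j=1\ \ (j\ge2).
\end{gather*}
The variables are $x,q,y_1,\dots,y_n$. The value $x(0)$ is arbitrary and the others start at zero. Let $\nabla f(x)$ be the stack of the $\nabla f_i(x_i)$, and put $y_0=x+q-\nabla f(x)/\mu$. The \emph{ladder algorithm} is, for $1\le j\le n$,
\begin{equation}\label{eq:ladder}
\begin{aligned}
\Delta y_j+\pi_j\omega_j\bar y_j&=\Lap(b_jy_{j-1}-b_{j+1}y_{j+1}),&&j\text{ odd},\\
\Delta y_j+\pi_j\omega_j\bar y_j&=b_jy_{j-1}^+-b_{j+1}y_{j+1}^+,&&j\text{ even},\\
\Delta q&=-b_1y_1^+,\\
\Delta x&=\big(\bar q-\nabla f(x)/\mu\big)/(2Q).
\end{aligned}
\end{equation}
The lines are executed in this order, and each is solved for its new value by a scalar division. An iteration uses one gradient and one communication round, in which each agent broadcasts $c$ vectors.

For problem \eqref{eq:sos}, where $\mu=L=1$, we also define the \emph{filtered ladder}. Let $\bar M$ be the least power of two with $\bar M\ge2/\omega_n$, and let
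$$
H(z)=\varepsilon\omega_n\!\!\sum_{M=1,2,4,\dots,\bar M}\!\!\big(1-\beta_M(z)\big),\quad
\beta_M(z)=\frac1M\sum_{t=0}^{M-1}z^{-t},
$$
where $z^{-1}$ is the unit delay. In \eqref{eq:ladder}, set $b_n=0$, which removes $y_n$. Then add $H(z)\bar y_{n-1}$ to the left side of the equation for $y_{n-1}$, with zero past values. On problem \eqref{eq:sos}, both ladders are $c$-message algorithms.

\section{Convergence analysis and optimal parameter design}

\subsection{Problem Transformation and Decomposition}

In this subsection and the next, we fix a $c$-message algorithm and a number $\delta\in(0,1/2]$ with $\theta(\delta)>0$. We first reduce the algorithm to a polynomial.

\begin{Lem}\label{lem:poly}
There is a real polynomial $P(s,\lambda)$, of degree at most $c$ in $\lambda$, with $P(1,\lambda)\equiv1$ and $P(0,0)=0$, such that for every $\kappa\in[\delta,1/2]$,
$$P(s,\lambda)\ne0\quad\text{if }\lambda\in[\kappa,1]\text{ and }\re s>-\theta(\kappa)/2 .$$
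\end{Lem}

\begin{pf}
Take $x^0=0$, and let $r$ be an eigenvector of $\Lap$ with eigenvalue $\lambda$. Then $x(k)=(C_0A_\lambda^kB_0)r$, where $A_\lambda=A+\lambda B(I-\lambda D)^{-1}C$. The scalar factors have the generating function $X(w,\lambda)=C_0(I-wA_\lambda)^{-1}B_0$. Since $\det(I-\lambda D)=1$,
$$\det(I-wA_\lambda)=\det\begin{bmatrix}I-wA&-wB\\-\lambda C&I-\lambda D\end{bmatrix}.$$
This has degree at most $c$ in $\lambda$ and equals $1$ at $w=0$. Let $p(w,\lambda)$ be the denominator of $X$ in lowest terms. It divides the determinant, so it has degree at most $c$ in $\lambda$, and we may normalize $p(0,\lambda)\equiv1$.

For $r=\mathbf 1$ the output tends to $1$. So $X(w,0)$ is unbounded as $w\uparrow1$, and $p(1,0)=0$. For $\lambda\in[\kappa,1]$ we have $x^*=0$, so $X(\cdot,\lambda)$ has no pole in $|w|<1/\gamma(\kappa)$. Coprime polynomials in two variables have finitely many common zeros. Hence $p(\cdot,\lambda)$ has no zero in this disc for all but finitely many $\lambda\in[\kappa,1]$. Hurwitz's theorem removes the exceptions.

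Now put $P(s,\lambda)=(\frac{1+s}2)^{\deg_wp}\,p(\frac{1-s}{1+s},\lambda)$. If $\re s>-\theta/2$ with $0<\theta\le1$, then $|\frac{1-s}{1+s}|<\frac{2+\theta}{2-\theta}\le\frac1{1-\theta}$. This gives the claim.
\end{pf}

The degree of $P$ in $s$ is not bounded, since it reflects the memory. The next two lemmas use only the degree in $\lambda$.

\begin{Lem}\label{lem:sector}
Let $a\ge0$, and suppose that $P(s,\lambda)\ne0$ for $\re s>-a$ and all $\lambda$ in a real interval with endpoints $\lambda',\lambda''$. Then $\Phi=P(\cdot,\lambda')/P(\cdot,\lambda'')$ is positive on $(-a,\infty)$. For $t>0$ and $\re s>-a$,
$$
\frac{|\Phi(s)|}{\Phi(t)}\le\Big(\frac{|s+t+2a|^2}{(t+a)(\re s+a)}\Big)^{2c},\qquad
\Big|\frac{t\Phi'(t)}{\Phi(t)}\Big|\le2c .
$$
\end{Lem}

\begin{pf}
The integral $\int_{\lambda''}^{\lambda'}(\partial_\lambda P/P)\,d\lambda$ is a holomorphic logarithm of $\Phi$, and it is real for real $s$. Its imaginary part is the sum of the signed angles under which the interval is seen from the roots of $P(s,\cdot)$. There are at most $c$ roots, and each angle is less than $\pi$ in modulus. So $G=\Phi^{1/(2c)}$ has positive real part.

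The Schwarz--Pick lemma gives $|G(s)|/G(t)\le(1+\varrho)/(1-\varrho)\le4/(1-\varrho^2)$, where $\varrho=|s-t|/|s+t+2a|$. This is the first bound. Applied on $\re s>0$, the same lemma gives $|tG'(t)|\le G(t)$, which is the second.
\end{pf}

The next lemma is a $c$-message form of the gain margin bound in \cite{yi}. Its proof is a Schwarz lemma for unordered roots, in the spirit of \cite{ransford}. Put $C_1=32c^{3/2}$.

\begin{Lem}\label{lem:speed}
(i) $\theta(\kappa)\le4c\sqrt\kappa$ for $\kappa\in[\delta,1/2]$.

(ii) Let $\Lambda\ge\delta$, $|s|\le1$ and $\re s\ge C_1\sqrt\Lambda$. Then
$$|P(s,\lambda)/P(s,\lambda')-1|\le1/4$$
for all complex $\lambda,\lambda'$ of modulus at most $\Lambda$.
\end{Lem}

\begin{pf}
Write $\theta=\theta(\kappa)$ and $v(\lambda)=\sqrt{(\kappa-\lambda)/(1-\lambda)}$, with $\re v>0$. The function $\psi=(1-v)/(1+v)$ maps the complement of $[\kappa,1]$ in the Riemann sphere onto the unit disc, and $\psi(\infty)=0$. For $\re s>-\theta/2$, let $\lambda^{(1)}(s),\dots,\lambda^{(c)}(s)$ be the roots of $P(s,\cdot)$, with missing roots placed at $\infty$.

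Suppose that $P(s_0,\lambda_0)=0$ with $\re s_0>-\theta/2$. Let $\phi$ be an automorphism of the disc that sends $\psi(\lambda_0)$ to $0$. The product $\prod_i\phi(\psi(\lambda^{(i)}(s)))$ is continuous in $s$ and holomorphic off a finite set, hence holomorphic. It is bounded by $1$, vanishes at $s_0$, and has modulus $|\psi(\lambda_0)|^c$ at $s=1$. By the Schwarz--Pick lemma,
\begin{equation}\label{eq:pick}
1-2c|v(\lambda_0)|\le|\psi(\lambda_0)|^c\le\frac{|s_0-1|}{|s_0+1+\theta|}.
\end{equation}
At $s_0=\lambda_0=0$ the right side is at most $1-\theta/2$, which proves (i).

For (ii), take $\kappa=\delta$ and $s_0=s$. The right side of \eqref{eq:pick} is at most $1-\re s/2$, so $|v(\lambda_0)|\ge\re s/(4c)$. Either $|\lambda_0|\ge1/2$ or $|v(\lambda_0)|^2\le2(\delta+|\lambda_0|)$. In both cases
$$\delta+|\lambda_0|\ge(\re s)^2/(32c^2)\ge32c\Lambda .$$
Thus every root has modulus at least $16c\Lambda$. For $|\lambda|\le\Lambda$, the ratio $P(s,\lambda)/P(s,0)=\prod_i(1-\lambda/\lambda^{(i)}(s))$ is therefore within $e^{1/16}-1$ of $1$. This implies (ii).
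\end{pf}

\subsection{The Limit on the Speed}

For $\kappa\in[\delta,1/2]$ define
\begin{equation}\label{eq:R}
\ell(\kappa)=1+\ln\frac{4c\sqrt\kappa}{\theta(\kappa)}\ge1,\qquad R(\kappa)=\frac{\theta(\kappa)}{32c\,\ell(\kappa)} .
\end{equation}
Choose $\kappa_*$ such that $R_*=R(\kappa_*)\ge\frac12\sup_\kappa R(\kappa)$. Put $\theta_*=\theta(\kappa_*)$ and
$$F(s,\lambda)=P(s,\lambda)/P(s,\kappa_*),\qquad F_\delta(s)=F(s,\delta).$$
These functions are holomorphic on $\re s>-\theta_*/2$. Lemma \ref{lem:sector} applies to $F_\delta$ with $a=0$, and integration gives
\begin{equation}\label{eq:doubling}
(t/t')^{2c}\le F_\delta(t)/F_\delta(t')\le(t'/t)^{2c},\qquad0<t\le t' .
\end{equation}
We present three lemmas before the theorem. The first shows that, below the radius $R_*$, the growth of $F$ is bounded in terms of $c$ alone.

\begin{Lem}\label{lem:growth}
Let $0<t\le R_*$. Suppose that $\lambda=\delta$, or that $\lambda\in\mathbb C$ and $\max\{|\lambda|,\delta\}\le(t/C_1)^2$. Then
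$$|F(s,\lambda)|\le e^{Kc}F_\delta(t)\quad\text{for }|s|\le t .$$
\end{Lem}

\begin{pf}
Let $t_*=\min\{1,C_1\sqrt{2\kappa_*}\}$. Lemma \ref{lem:speed}(i) gives $t_*\ge\theta_*$ and $|\lambda|\le2\kappa_*$. For $|\lambda'|\le2\kappa_*$ we have $|F(t_*,\lambda')-1|\le1/4$, by Lemma \ref{lem:speed}(ii) or because $P(1,\cdot)\equiv1$.

Lemma \ref{lem:sector} with $a=\theta_*/2$ now gives $|F(s,\lambda')|\le(Kt_*/\theta_*)^{2c}$ for $|s|\le\theta_*/4$ and $\lambda'\in[\kappa_*,2\kappa_*]$. By the Bernstein--Walsh inequality, a polynomial of degree at most $c$ grows by a factor at most $15^c$ from this interval to the disc $|\lambda'|\le2\kappa_*$. Also, $F_\delta(t)\ge\frac34(t/t_*)^{2c}$ by \eqref{eq:doubling}. Hence
\begin{equation}\label{eq:crude}
|F(s,\lambda)|/F_\delta(t)\le(Kt_*/t)^{4c}\quad\text{for }|s|\le\theta_*/4 .
\end{equation}

Consider the half disc $\{|s-t|<\theta_*/8,\ \re s<t\}$. On its diameter $|s+t|=|s-3t|$, so Lemmas \ref{lem:speed}(ii) and \ref{lem:sector} give
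$$|F(s,\lambda)|\le2|F_\delta(s)|\le2F_\delta(t)\,|(s-3t)/t|^{4c}.$$
The subharmonic function
$$U(s)=\ln\frac{|F(s,\lambda)|}{2F_\delta(t)}-4c\ln\frac{|s-3t|}{t}$$
is thus at most $0$ on the diameter. By \eqref{eq:crude}, it is at most $4c\ln(Kt_*/t)$ on the arc.

Put $y=\theta_*/t\ge32c\,\ell(\kappa_*)$. At a point with $|s|\le t$, the harmonic measure of the arc is at most $\frac4\pi\arctan(16/y)$. Moreover, $\ln(Kt_*/t)\le Kc+\ell(\kappa_*)+\ln y\le Ky$. So $U(s)\le Kc$ at such a point. Since $|s-3t|\le4t$ there, the lemma follows.
\end{pf}

\begin{Lem}\label{lem:count}
There is a radius $R_1=R_*/(Kc^2)\le R_*$ such that $F_\delta$ has at most $2c$ zeros in $|s|<R_1$.
\end{Lem}

\begin{pf}
By Lemma \ref{lem:growth} and \eqref{eq:doubling}, Lemma \ref{lem:landau} applies to $F_\delta$ with $s_0=R_*/8$, $\rho=R_*/2$ and $M=Kc$. Together with Lemma \ref{lem:sector}, it gives
$$2c\ge\frac{tF_\delta'(t)}{F_\delta(t)}\ge\sum_i\re\frac t{t-s_i}-\frac{Kct}{R_*},\qquad0<t\le\frac{R_*}4 .$$
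All zeros $s_i$ lie in the left half plane, so every term of the sum is positive. Choose $t=R_*/(K'c)$, with $K'$ absolute, so that the error term is at most $1/4$. Put $R_1=t/(8c)$. A zero with $|s_i|<R_1$ occurs in the sum and contributes at least $1-1/(8c)$. With $2c+1$ such zeros, the right side would be at least $2c+3/8$, which is impossible.
\end{pf}

The third lemma shows that a wide gap between the moduli of these zeros forces slow convergence.

\begin{Lem}\label{lem:gap}
There is a tame constant $C_2\ge1$ with the following property. Let $\kappa\in[\delta,1/2]$ and $C_2\sqrt\kappa\le\rho\le R_1/C_2$. Suppose that $F_\delta$ has no zero in $\rho/C_2\le|s|\le C_2\rho$, and let $s_1,\dots,s_m$ be its zeros in $|s|<\rho$. Then $m\ge1$ and
$$\theta(\kappa)\lesssim\max_i|s_i|+\kappa/\rho .$$
If $m=1$, then $\theta(\kappa)\lesssim\kappa/\rho$.
\end{Lem}

\begin{pf}
Let $M\ge2$ be a tame constant chosen below. Put $C_2=4MC_1$ and $\Lambda=(\rho/(MC_1))^2$, so that $\Lambda\ge16\kappa$. Fix a complex $\lambda$ with $|\lambda|\le\Lambda$. The function
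$$G(s)=F(s,\lambda)/F_\delta(s)-1$$
is holomorphic on the annulus $\rho/M\le|s|\le M\rho$. By Lemma \ref{lem:speed}(ii), $|G|\le1/4$ on the segment $[\rho/M,M\rho]$.

Let $t$ be either radius of the annulus. By Lemma \ref{lem:growth}, the function $\ln(e^{Kc}F_\delta(2t)/|F_\delta|)$ is nonnegative and harmonic on $t/2<|s|<2t$. By \eqref{eq:doubling}, its value at $s=t$ is $O(c)$. Harnack's inequality and \eqref{eq:doubling} then give $|F_\delta|\ge e^{-Kc}F_\delta(t)$ on $|s|=t$. Using Lemma \ref{lem:growth} again, we get $|G|\le e^{Kc}$ on both boundary circles.

On the slit annulus $0<\arg s<2\pi$, the function
$$2\Big[\Big(\frac{|s|}{M\rho}\Big)^{1/3}+\Big(\frac{\rho}{M|s|}\Big)^{1/3}\Big]\cos\frac{\arg s-\pi}3$$
is harmonic and positive. It is at least $1$ on both circles and at most $4M^{-1/3}$ on $|s|=\rho$. The maximum principle gives $\ln|4G|\le KcM^{-1/3}$ on $|s|=\rho$, where $K$ does not depend on $M$. Taking $M$ to be a large multiple of $c^3$, we obtain $|G|\le1/2$ on this circle.

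By Rouch\'e's theorem, $F(\cdot,\lambda)$ has exactly $m$ zeros in $|s|<\rho$, and none on the circle, for every $|\lambda|\le\Lambda$. Since $F(0,0)=0$, we have $m\ge1$. The sum $\Sigma(\lambda)$ of these zeros is holomorphic in $\lambda$, and $|\Sigma|\le2c\rho$ by Lemma \ref{lem:count}. The Schwarz lemma gives
$$|\Sigma(\lambda)-\Sigma(0)|\le4c\rho|\lambda|/\Lambda\lesssim|\lambda|/\rho .$$
Therefore $|\Sigma(\kappa)|\lesssim|\Sigma(\delta)|+\kappa/\rho$, where $|\Sigma(\delta)|\le2c\max_i|s_i|$. If $m=1$, then $\Sigma(0)=0$ and $|\Sigma(\kappa)|\lesssim\kappa/\rho$. Finally, every zero of $F(\cdot,\kappa)$ has real part at most $-\theta(\kappa)/2$, so $\theta(\kappa)\le2|\Sigma(\kappa)|$.
\end{pf}

\begin{thm}\label{th:converse}
Suppose Assumption \ref{ass} holds and $0<\delta\le1/2$. For every $c$-message algorithm for \eqref{eq:sos} with $\theta(\delta)>0$, there is a design $\omega=(\omega_1,\dots,\omega_{2c})$ such that
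$$\theta(\kappa)\le(2c)^K\,\Theta_\omega(\kappa)\quad\text{for all }\kappa\in[\delta,1/2].$$
The constant $K$ is absolute.
\end{thm}

\begin{pf}
List the moduli of the zeros of $F_\delta$ in $|s|<R_1$ in increasing order. They are positive, because $\theta(\delta)>0$. Complete the list with copies of $R_1$ to obtain $d_1\le\dots\le d_{2c+1}$, and put $\omega_j=d_{j+1}$ for $1\le j\le n$. By Lemma \ref{lem:count}, $\omega_n=R_1$.

First let $\sqrt\kappa\ge\omega_n$. If $\theta(\kappa)\le\omega_n$, there is nothing to prove. Otherwise, \eqref{eq:R} and the choice of $\kappa_*$ give
$$\theta(\kappa)\le64cR_*\ell(\kappa)\lesssim\omega_n\Big(1+\ln\frac{4c\sqrt\kappa}{\omega_n}\Big)\lesssim\Theta_\omega(\kappa).$$

Next let $\omega_j\le\sqrt\kappa<\omega_{j+1}$, and write $b=\omega_{j+1}$. By \eqref{eq:side}, it suffices to show $\theta(\kappa)\lesssim\omega_j+\kappa/b$. If $b\le8C_2^4\sqrt\kappa$, this follows from Lemma \ref{lem:speed}(i). Otherwise, consider the radii $\rho=b/(2C_2)$ and $\rho=b/(2C_2)^3$. Both lie in the range of Lemma \ref{lem:gap}. The two associated annuli are disjoint and contained in $\sqrt\kappa<|s|<b$.

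If $j\ge1$, every zero of $F_\delta$ in $|s|<b$ has modulus at most $\omega_j$, and the first bound of Lemma \ref{lem:gap} applies. If $j=0$, there is at most one zero in $|s|<b$. Then one of the annuli is free of zeros and $m=1$, so the second bound applies.
\end{pf}

\subsection{Convergence of the Ladder Algorithm}

We now show that the bound of Theorem \ref{th:converse} is attained. The analysis borrows three devices: the modified energy of the leapfrog scheme \citep{hairer}, the cross terms used in hypocoercivity \citep{villani}, and the reading of a primal gradient step as a Bregman step in the dual \citep{lan}.

Fix a graph in $\{\mathcal G\}_{[\kappa,1]}$, and write $x^*$ also for the stacked minimizer. The function $h(x)=\sum_if_i(x_i)/\mu-|x|^2/2$ is convex and $(Q-1)$-smooth. Put $g=\nabla h(x)$ and
\begin{gather*}
\tilde x=x-x^*,\quad\tilde g=g-\nabla h(x^*),\quad\tilde q=q-\nabla f(x^*)/\mu,\\
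\Br=h(x)-h(x^*)-\ip{\nabla h(x^*)}{\tilde x},\\
\Br^*=h(x^*)-h(x)+\ip g{\tilde x}.
\end{gather*}
Both Bregman distances are nonnegative, and $\Br+\Br^*=\ip{\tilde g}{\tilde x}$. Smoothness and convexity give
$$|\Delta g|^2\le(Q-1)\ip{\Delta g}{\Delta x},\quad|\tilde g|^2\le2(Q-1)\min\{\Br,\Br^*\}.$$

The vectors $\tilde q,y_1,\dots,y_n$ sum to zero over the agents at all times. Let $S=\Lap^{1/2}$, with pseudoinverse $S^\dagger$. Define
$$u_0=y_0-x^*=\tilde q-\tilde g,\qquad u_j=\begin{cases}S^\dagger y_j,&j\text{ odd},\\y_j,&j\ge2\text{ even}.\end{cases}$$
Let $v_j=u_j$ for even $j$ and $v_j=u_j^+$ for odd $j$. Then \eqref{eq:ladder} becomes
\begin{gather}
\Delta u_j=S(\Jm v)_j-p_j,\quad(\Jm v)_j=b_jv_{j-1}-b_{j+1}v_{j+1},\label{eq:chain}\\
\Delta q=-\varepsilon Sv_1,\qquad u_0=\tilde x+2Q\Delta x-\tfrac12\Delta q,\label{eq:u0}
\end{gather}
for $0\le j\le n$. Here $p_0=\Delta g$, and $p_j=\pi_j\omega_j\bar u_j$ for $j\ge1$. The matrix $\Jm$ is skew-symmetric, with $\|\Jm\|\le2\max_jb_j\le1/2$. The Cauchy--Schwarz inequality gives
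\begin{equation}\label{eq:q}
\tau^2|\tilde q|^2\le|u_0|^2+2\min\{\Br,\Br^*\}.
\end{equation}

The next two lemmas do not use the form of $p_1,\dots,p_n$. They also hold when $b_n=0$ and the last stage is dropped, so they cover the filtered ladder. Put
$$X=\sum_{j\text{ odd}}\ip{u_j}{S(\Jm u)_j},\qquad V=\tfrac12|u|^2+\tfrac12X+\Br^* .$$
Since $|X|\le|u|^2/4$, we have $\frac38|u|^2\le V-\Br^*\le\frac58|u|^2$.

\begin{Lem}\label{lem:energy}
$\Delta V\le-Q\ip{\Delta g}{\Delta x}-\sum_{j\ge1}\ip{p_j}{\bar u_j}$.
\end{Lem}

\begin{pf}
Take the inner product of \eqref{eq:chain} with $u_j+u_j^+$ and sum over $j$. Let $X'=\sum_{j\text{ odd}}\ip{u_j^+}{S(\Jm u)_j}$. The coupling terms add up to $X+X'$ over the odd rows and to $-X'-X^+$ over the even rows. Hence $\frac12\Delta(|u|^2+X)=-\sum_{j\ge0}\ip{p_j}{\bar u_j}$.

By convexity, $\Delta\Br^*\le\ip{\Delta g}{\tilde x^+}$. By \eqref{eq:u0}, $\bar u_0=\tilde x+2Q\Delta x-\frac12\Delta g$. Therefore
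\begin{align*}
\Delta\Br^*-\ip{p_0}{\bar u_0}&\le(1-2Q)\ip{\Delta g}{\Delta x}+\tfrac12|\Delta g|^2\\
&\le-Q\ip{\Delta g}{\Delta x}.
\end{align*}
\end{pf}

The losses of the first stages are too small for a well-connected graph. The next lemma lets the loss at stage $J$ damp all the stages before it. Put $t_1=\tau/\varepsilon$ and $t_j=b_j/\varepsilon^2$ for $j\ge2$. For a stage $J\ge1$ define
\begin{align*}
\Psi_0&=t_1\ip{\tilde q}{S^\dagger u_1}+\sum_{j=2}^Jt_j\ip{u_{j-1}}{S^\dagger u_j},\\
\Psi&=\Psi_0-2\tau Q\Br+\tfrac14\tau|\tilde q|^2,\\
Z&=|u_0|^2+\Br+\Br^*,\qquad E=\tau Z+\sum_{j\ge1}\pi_j|v_j|^2 .
\end{align*}

\begin{Lem}\label{lem:cross}
If $\varepsilon_0$ is a sufficiently small absolute constant, then $|\Psi_0|\le Kc^2V/\sqrt\kappa$ and
\begin{align*}
\Delta\Psi\ge{}&\tfrac14E-2\tau Q\ip{\Delta g}{\Delta x}\\
&-Kc^2\sum_{j\ge J}\pi_j\big(|\bar u_j|^2+|p_j|^2\big)-\frac{Kc^4}{\kappa}\sum_{j=1}^J\frac{|p_j|^2}{\pi_j}.
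\end{align*}
\end{Lem}

\begin{pf}
The first bound follows from \eqref{eq:q}, $\|S^\dagger\|\le\kappa^{-1/2}$ and $t_j\le K\sqrt c/\varepsilon$. For the second, note that two neighbouring indices have opposite parity. Hence the product rule holds exactly in the form
$$\Delta\ip{u_{j-1}}{S^\dagger u_j}=\ip{v_{j-1}}{S^\dagger\Delta u_j}+\ip{S^\dagger\Delta u_{j-1}}{v_j},$$
and likewise for $\ip{\tilde q}{S^\dagger u_1}$. Insert \eqref{eq:chain} and \eqref{eq:u0}. For $2\le j<J$, the terms $\ip{v_{j-1}}{v_{j+1}}$ cancel, since $t_jb_{j+1}=t_{j+1}b_j$. What remains is
\begin{align*}
\Delta\Psi_0={}&\tau\ip{\tilde q}{u_0}+\sum_{j=1}^{J-1}(t_{j+1}b_{j+1}-t_jb_j)|v_j|^2\\
&-t_Jb_J|v_J|^2-t_1b_2\ip{\tilde q}{v_2}\\
&+\big[t_2b_1\ip{v_0}{v_2}-t_Jb_{J+1}\ip{v_{J-1}}{v_{J+1}}\big]-Y.
\end{align*}
The bracket is absent if $J=1$, and
$$Y=t_1\ip{\tilde q}{S^\dagger p_1}+\sum_{j=2}^Jt_j\big(\ip{v_{j-1}}{S^\dagger p_j}+\ip{v_j}{S^\dagger p_{j-1}}\big).$$

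We estimate the terms in turn, with constants independent of $\varepsilon_0$. By \eqref{eq:u0},
$$\ip{\tilde q}{u_0}=Z+2Q\ip{\tilde g}{\Delta x}-\tfrac12\ip{\tilde q-u_0}{\Delta q}.$$
Convexity gives $\ip{\tilde g}{\Delta x}\ge\Delta\Br-\ip{\Delta g}{\Delta x}$ and $2\ip{\tilde q}{\Delta q}\le\Delta|\tilde q|^2$. Since $|\Delta q|\le\varepsilon|v_1|$, we obtain
$$\tau\ip{\tilde q}{u_0}\ge\tau Z+\Delta(\Psi_0-\Psi)-2\tau Q\ip{\Delta g}{\Delta x}-\tfrac\varepsilon4E .$$

The coefficient $t_{j+1}b_{j+1}-t_jb_j$ equals $\tau$ for $j=1$, is at least $9$ for $j=2$, and equals $1$ for $j\ge3$. Also, $t_Jb_J\le(J+8)\pi_J$. By \eqref{eq:q}, the terms with $\ip{\tilde q}{v_2}$ and $\ip{v_0}{v_2}$ have total modulus at most
$$2\sqrt{2\tau Z}\,|v_2|\le\tfrac14\tau Z+8|v_2|^2 .$$
The last term in the bracket has modulus at most
$$\tfrac14\pi_{J-1}|v_{J-1}|^2+(J+9)^2|v_{J+1}|^2 .$$
By \eqref{eq:q} and the Cauchy--Schwarz inequality,
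$$|Y|\le\frac{K\sqrt{cE}}{\varepsilon\sqrt\kappa}\Big(\sum_{j=1}^J\frac{|p_j|^2}{\pi_j}\Big)^{1/2}\le\frac E8+\frac{Kc}{\varepsilon^2\kappa}\sum_{j=1}^J\frac{|p_j|^2}{\pi_j}.$$
Together these estimates give
\begin{align*}
\Delta\Psi\ge{}&\tfrac12E-2\tau Q\ip{\Delta g}{\Delta x}\\
&-Kc^2\sum_{j\ge J}\pi_j|v_j|^2-\frac{Kc}{\varepsilon^2\kappa}\sum_{j=1}^J\frac{|p_j|^2}{\pi_j}.
\end{align*}

Finally, $v_j=\bar u_j\pm\frac12\Delta u_j$. We have $\pi_jb_j^2\le Kc\varepsilon^2\pi_{j-1}$ and $\pi_jb_{j+1}^2\le Kc\varepsilon^2\pi_{j+1}$, so \eqref{eq:chain} yields
$$\sum_{j\ge J}\pi_j|v_j|^2\le K\sum_{j\ge J}\pi_j\big(|\bar u_j|^2+|p_j|^2\big)+Kc\varepsilon^2E .$$
Since $c^3\varepsilon^2=\varepsilon_0^2$, we can fix $\varepsilon_0$ so that the last term costs at most $E/4$.
\end{pf}

\begin{thm}\label{th:general}
Suppose Assumption \ref{ass} holds, and let each $f_i$ be $\mu$-strongly convex and $L$-smooth. For every design $\omega$, every $\kappa\in(0,1]$, every graph in $\{\mathcal G\}_{[\kappa,1]}$ and every $x(0)$, the ladder algorithm \eqref{eq:ladder} satisfies $|x_i(k)-x^*|=O(\gamma^k)$, where
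$$1-\gamma=\frac1K\min\Big\{\frac\mu L,\ \frac1{c^4}\sqrt{\frac\mu L}\,\min\{\Theta_\omega(\kappa),\omega_{2c}\}\Big\}.$$
\end{thm}

\begin{pf}
Let $J$ attain the maximum in \eqref{eq:mJ}. Write $m=m_J(\kappa)\le\sqrt\kappa$ and $\Ds=\sum_{j\ge1}\pi_j\omega_j|\bar u_j|^2$. The $\omega_j$ are nondecreasing and at most $1$. So the two sums in Lemma \ref{lem:cross} are at most $2\Ds/\omega_J$ and $\omega_J\Ds$, and
$$\Delta\Psi\ge\tfrac14E-2\tau Q\ip{\Delta g}{\Delta x}-Kc^4\Ds/m .$$
Put $\sigma=\min\{m/c^4,\tau\}/K'$ for a large absolute constant $K'$, and let $W=V-\sigma\Psi$. The bound on $\Psi_0$, inequality \eqref{eq:q} and $\sigma\tau Q\le1/K'$ give $V/2\le W\le2V+\Br$. By Lemma \ref{lem:energy},
$$\Delta W\le-\tfrac14\sigma E-\tfrac12\Ds .$$
For odd $j$ we have $u_j=v_j-\Delta u_j$, so \eqref{eq:chain} gives $V+\Br\le K(E/\tau+\Ds)$. Hence $W^+\le(1-\sigma\tau/K)W$, where
$$\sigma\tau=\min\{\tau m/c^4,1/Q\}/K' .$$
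Thus $u_0$ and $\Delta q$ decay at the claimed rate. So does $\tilde x$, because \eqref{eq:u0} reads
$$\tilde x^+=\Big(1-\frac1{2Q}\Big)\tilde x+\frac1{2Q}\Big(u_0+\frac{\Delta q}2\Big).$$
\end{pf}

For $\mu=L$, Theorem \ref{th:general} gives the polygon. The filter supplies the logarithmic tail.

\begin{thm}\label{th:tail}
Suppose Assumption \ref{ass} holds. For every design $\omega=(\omega_1,\dots,\omega_{2c})$, the filtered ladder is a $c$-message algorithm for \eqref{eq:sos} with
$$\theta(\kappa)\ge(2c)^{-K}\,\Theta_\omega(\kappa)\quad\text{for all }\kappa\in(0,1].$$
\end{thm}

\begin{pf}
Here $Q=\tau=1$, $g$ is constant and $\Br=\Br^*=0$. Write $l=n-1$ and $\nu=\omega_n$. The vector $u$ has no component at graph frequency zero, and $\tilde x$ follows $u$ through a filter with pole $1/2$. Since $\Theta_\omega$ is increasing, it suffices to prove the following claim for a tame constant $C_4$. At each frequency $\lambda\in(0,1]$, every eigenvalue $z$ of \eqref{eq:chain}, including the filter states, satisfies $|z|<e^{-\Theta_\omega(\lambda)/C_4}$.

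We choose a large tame constant $C_3$ first, and then $C_4\ge16$. Implied constants never depend on $C_4$.

\emph{Step 1: estimates for one mode.} Suppose that $z$ violates the claim. There is a solution $u(k)=z^ku$ with $0\ne u\in\mathbb C^{n}$. For this solution, $p_j=\omega_j\bar u_j$ when $j<l$, and $p_l=(\omega_l+H)\bar u_l$ with $H=H(z)$. We apply Lemmas \ref{lem:energy} and \ref{lem:cross} to its real and imaginary parts and add the results. On this eigenspace, $\kappa$ can be replaced by $\lambda$.

If $|z|>1$, then $\re H\ge0$, and Lemma \ref{lem:energy} gives $(|z|^2-1)V\le0$, which is false. Thus
$$z=e^{-\sigma+i\varphi},\quad|\varphi|\le\pi,\quad0\le\sigma\le\Theta_\omega(\lambda)/C_4\le\sqrt\lambda/C_4 .$$
We will show that $\sigma\gtrsim\Theta_\omega(\lambda)$, which is a contradiction for large $C_4$. With $\Ds=\sum_j\omega_j|\bar u_j|^2$, Lemma \ref{lem:energy} gives
\begin{equation}\label{eq:E}
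\Ds+|\bar u_l|^2\re H\le2\sigma|u|^2 .
\end{equation}
In Lemma \ref{lem:cross} we have $E\ge|u|^2/2$ and $\Delta\Psi\le2\sigma|\Psi|\lesssim|u|^2/C_4$. For large $C_4$ it follows that, for $1\le J\le l$,
\begin{equation}\label{eq:O}
|u|^2\lesssim\sum_{j\ge J}\big(|\bar u_j|^2+|p_j|^2\big)+\frac1\lambda\sum_{j\le J}|p_j|^2 .
\end{equation}

The matrix $\Jm$ now has even size $n$. Its even rows form a $c\times c$ bidiagonal block. Since $b_1\le\dots\le b_l$, the inverse of this block has entries of modulus at most $1/\varepsilon$. By skew-symmetry, $\|\Jm^{-1}\|\le c/\varepsilon$. Put $\zeta=|z-1|$. From $(z-1)u+p=\sqrt\lambda\Jm v$ we get
\begin{equation}\label{eq:zeta}
\frac{\varepsilon\sqrt\lambda}{2c}-\omega_l-|H|\le\zeta\le\frac{\sqrt\lambda}2+\omega_l+|H| .
\end{equation}
Assume for now that
\begin{equation}\label{eq:Hsmall}
|1-\beta_M(z)|\le2M\zeta\quad\text{for }M=1,2,4,\dots,\bar M .
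\end{equation}
As $\nu\bar M<4$, this gives $|H|\le16\varepsilon\zeta\le\zeta/2$. Then $|H|\le\sqrt\lambda/2+\omega_l$ by \eqref{eq:zeta}. For large $C_3$, \eqref{eq:O} yields
\begin{align}
&|u|^2\lesssim\Ds/m_J(\lambda)&&\text{for }1\le J\le l,\label{eq:a}\\
&|u|^2\lesssim|\bar u_l|^2&&\text{if }\omega_l\le\sqrt\lambda/C_3 .\label{eq:b}
\end{align}

Put $T=\max\{1,\sqrt\lambda/\nu\}$, so that $\Theta_\omega(\lambda)\le\nu\ln(eT)$. In both cases below we use
\begin{equation}\label{eq:beta}
|1-\beta_M(z)|\le M\zeta e^{\sigma M},\qquad e^{\sigma\bar M}\le(eT)^{4/C_4}.
\end{equation}

\emph{Step 2: the case $T\le C_3$.} For large $C_4$ we have $e^{\sigma\bar M}\le2$, so \eqref{eq:Hsmall} holds. Moreover, $|\beta_M(z)-\beta_M(e^{i\varphi})|\le2\sigma M$ and $\re\beta_M(e^{i\varphi})\le1$. We also have
$$1-\re\beta_{\bar M}(e^{i\varphi})\ge\min\{\bar M^2\varphi^2,1\}/K .$$
Indeed, $|\beta_{\bar M}(e^{i\varphi})|\le1/2$ when $\bar M|\varphi|\ge2\pi$. Otherwise, $1-\cos t\varphi\ge2t^2\varphi^2/\pi^2$ for $t\le\bar M/2$. Thus \eqref{eq:E} gives
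\begin{equation}\label{eq:E2}
\Ds+\min\{\varphi^2/\nu,\nu\}\,|\bar u_l|^2\lesssim\sigma|u|^2 .
\end{equation}
By \eqref{eq:a}, $\sigma\gtrsim m_J(\lambda)$ for all $J\le l$.

The same bound holds for $J=n$. If $\omega_l>\sqrt\lambda/C_3$, this follows from $m_l(\lambda)\ge m_n(\lambda)/C_3$. Otherwise, \eqref{eq:zeta} gives $\zeta\gtrsim\sqrt\lambda$, provided $C_3\ge4c/\varepsilon$. Then $|\varphi|\ge\zeta-\sigma\gtrsim\sqrt\lambda$ for large $C_4$, and the bound follows from \eqref{eq:b} and \eqref{eq:E2}. Since $T\le C_3$, \eqref{eq:mJ} gives $\sigma\gtrsim\Theta_\omega(\lambda)$.

\emph{Step 3: the case $T>C_3$.} Now $\omega_l\le\nu<\sqrt\lambda/C_3$. By \eqref{eq:beta}, $e^{\sigma\bar M}\le2T^{1/4}$ and $|H|\le T^{1/4}\zeta$. If $C_3\ge(8c/\varepsilon)^4$, then \eqref{eq:zeta} gives
$$\zeta\ge\varepsilon\nu T^{3/4}/(8c)\ge\nu T^{1/2}.$$
Note that this choice of $C_3$ implies $T\ge2^{32}$. Put $M_0=T^{3/8}/\zeta\le T^{-1/8}/\nu$. Then $\sigma M_0\le T^{-1/8}\ln(eT)/16\le1/4$.

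For $M_0\le M\le\bar M$, summing the geometric series gives
$$|\beta_M(z)|\le\frac{2e^{\sigma\bar M}}{M\zeta}\le4T^{-1/8}\le\frac12 .$$
For $M<M_0$ we have $|\beta_M(z)|\le e^{\sigma M}\le1+2\sigma M$. Condition \eqref{eq:Hsmall} holds in the first range because $M\zeta\ge1$, and in the second by \eqref{eq:beta}.

Since $\bar M\ge1/\nu\ge T$, the first range contains at least $\frac18\log_2T$ terms of $H$. Over the second range, the numbers $2\sigma M$ add up to at most $1$. Hence
$$\re H\ge\varepsilon\nu\big(\tfrac1{16}\log_2T-1\big)\gtrsim\Theta_\omega(\lambda).$$
Now \eqref{eq:E} and \eqref{eq:b} give $\sigma\gtrsim\Theta_\omega(\lambda)$, which completes the proof.
\end{pf}

\subsection{Optimal Parameter Design}

Up to a tame factor, Theorems \ref{th:converse} and \ref{th:tail} reduce the choice of an iteration structure and its parameters to the placement of $2c$ points. We carry this out for two criteria. The second one is the fraction of the accelerated speed that can be guaranteed when only $\kappa\ge\delta$ is known:
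$$\eta^*(c,\delta)=\sup_{c\text{-message algorithms}}\ \inf_{\delta\le\kappa\le1/2}\frac{\theta(\kappa)}{\sqrt\kappa}.$$

\begin{thm}\label{th:design}
Suppose Assumption \ref{ass} holds, and consider problem \eqref{eq:sos}.

(i) For any $2c$ numbers $\kappa_i\in(0,1]$, some $c$-message algorithm has $\theta(\kappa_i)\gtrsim\sqrt{\kappa_i}$ for all $i$. Conversely, let $0<\kappa_1<\dots<\kappa_{2c+1}\le1/2$ satisfy $\kappa_{i+1}\ge\Gamma\kappa_i$ with $\Gamma>1$. Then every $c$-message algorithm has, for some $i$,
$$\theta(\kappa_i)\lesssim\Gamma^{-1/4}(1+\ln\Gamma)\sqrt{\kappa_i}.$$

(ii) For $0<\delta\le1/2$,
$$\eta^*(c,\delta)\asymp\eta_0:=\big(\sqrt\delta\,\ln(e/\sqrt\delta)\big)^{1/(4c)} .$$
This order is attained by the filtered ladder with
\begin{equation}\label{eq:opt}
\omega_j^*=\sqrt\delta\;\eta_0^{\,1-2j},\qquad j=1,\dots,2c .
\end{equation}
\end{thm}

\begin{pf}
(i) For the first statement, take the numbers $\sqrt{\kappa_i}$ as the design. For the second, we may assume $\theta(\kappa_1)>0$ and apply Theorem \ref{th:converse} with $\delta=\kappa_1$. The $2c+1$ intervals $(\Gamma^{-1/4}\sqrt{\kappa_i},\Gamma^{1/4}\sqrt{\kappa_i})$ are disjoint, so one of them contains no $\omega_j$. At this $\kappa_i$, the bound follows from \eqref{eq:side} or from the formula for the tail.

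(ii) Write $\ell_0=\ln(e/\sqrt\delta)$. We have $\eta_0\le1$ and $\omega_n^*=\eta_0/\ell_0\le1$, so \eqref{eq:opt} is a design. On the first side, $\Theta_{\omega^*}(\kappa)=\kappa/\omega_1^*\ge\eta_0\sqrt\kappa$ for $\kappa\ge\delta$. On the other sides, the inequality of means gives
$$\Theta_{\omega^*}(\kappa)\ge2\eta_0\sqrt\kappa/(1+\eta_0^2)\ge\eta_0\sqrt\kappa .$$
On the tail, $\Theta_{\omega^*}(\kappa)/\sqrt\kappa$ decreases to
$$\Theta_{\omega^*}(1)=\frac{\eta_0}{\ell_0}\Big(1+\ln\ell_0+\frac{\ell_0-1-\ln\ell_0}{4c}\Big)\ge\frac{\eta_0}{4c}.$$
Theorem \ref{th:tail} gives $\eta^*\gtrsim\eta_0$.

For the reverse bound, let a design satisfy $\Theta_\omega(\kappa)\ge\eta\sqrt\kappa$ on $[\delta,1/2]$ with $\eta>0$. Then $\eta\le1$. By Theorem \ref{th:converse}, it suffices to show $\eta\le4\eta_0$.

Put $\hat\omega_j=\max\{\omega_j,\eta\sqrt\delta\}$, and suppose that $\omega_{j+1}>9\hat\omega_j/\eta^2$ for some $j$. Then $\kappa=(3\hat\omega_j/\eta)^2$ lies in $[\delta,1/9]$ and on the $j$th side. By \eqref{eq:side}, $\Theta_\omega(\kappa)<2\hat\omega_j<\eta\sqrt\kappa$, a contradiction. Hence $\hat\omega_{j+1}\le9\hat\omega_j/\eta^2$ for all $j$, and
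$$\omega_n\le\Omega:=3^{4c}\eta^{1-4c}\sqrt\delta .$$
Since $\Omega\ge\sqrt\delta$ and $t\ln(e/t)$ increases to $1$ on $(0,1]$, we get
$$\eta/\sqrt2\le\Theta_\omega(1)=\omega_n\ln(e/\omega_n)\le\Omega\ell_0 .$$
Thus $\eta^{4c}\le\sqrt2\,(3\eta_0)^{4c}$, and $\eta\le4\eta_0$.
\end{pf}

\begin{Rem}
By \cite{tiana}, DIGing has $\theta(\delta)\le2\delta$ for every choice of its two parameters. So it guarantees at most the fraction $2\delta^{1/2}$.

For the heavy-ball protocol $x(k+1)=x(k)-a\Lap x(k)+\beta(x(k)-x(k-1))$ with $0\le\beta<1$, stability requires $0<a<4$. The two poles satisfy $z_1z_2=\beta$ and $(1-z_1)(1-z_2)=a\lambda$. Hence $\theta(1/2)\le1-\beta$ and $\theta(\delta)\le8\delta/(1-\beta)$, and the fraction is at most $4\delta^{1/4}$.

The optimal exponent is $1/8$ for one message and $1/16$ for two. Thus one tap of memory, which is optimal for a single $\kappa$ \citep{yi}, is not optimal over a range of $\kappa$. These comparisons concern the order as $\delta\to0$, since we have not optimized the constants.
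\end{Rem}

\begin{Rem}
For problem \eqref{eq:gen}, use \eqref{eq:opt} with $\delta^{1/(8c)}$ in place of $\eta_0$. By Theorem \ref{th:general}, this one algorithm needs asymptotically
$$O\Big(\frac L\mu+c^4\,\delta^{-1/(8c)}\sqrt{\frac L{\mu\kappa}}\Big)$$
iterations per digit on every graph with gap $\kappa\ge\delta$. For fixed $L/\mu$, the exponent $1/(8c)$ is optimal among algorithms that reduce to Definition \ref{def:alg} when $f_i=\frac\mu2|x-r_i|^2$. For an arbitrary design, Theorem \ref{th:general} matches the order of the communication lower bound of \cite{scaman}, up to the factor $c^4$, at each gap $\kappa=\omega_j^2$ with $\kappa\le\mu/L$.
\end{Rem}

\section{Conclusion}

For the unweighted sum of squares, we have described the best speeds that a linear time-invariant algorithm with identical agents can achieve across fixed undirected networks, up to a factor polynomial in the number of messages. Each message provides acceleration at two scales of connectivity, while memory beyond that of the ladder adds only a logarithm. The optimal parameters are explicit, and the ladder also solves smooth strongly convex problems. The lower bound does not cover time-varying, nonlinear or agent-dependent rules. The sharp constants, and the optimal trade-off when $L/\mu$ is large, remain open.

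\end{document}
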